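# SHARP MINIMAX REGRESSION ONTO A POINT PROCESS COVARIATE, BEYOND THE POISSON CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bounded response $Y$ and a finite point process $X$ on a cube of $\mathbb R^d$. We find an asymptotic equivalent, constant included, of the minimax quadratic risk for estimating $r(x)=\mathbb E(Y|X=x)$ from $n$ observations, when the interaction kernels of $r$ have $s\ge1$ bounded derivatives. The covariate need not be Poisson: the result covers locally stable processes with regular Janossy densities, among them Cox and Gibbs processes. A single estimator attains this risk without knowing the smoothness or the law of $X$. The logarithm of the risk is equivalent to $-2\sqrt{(s/d)\ln n\ln\ln n}$ for a Poisson process, which improves the bound of Cadre and Truquet. Under pairwise repulsion it is of order $-(\ln n)^{2/3}$.

**Mathematics Subject Classification.** 62G08, 62C20, 60G55.

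**Keywords and phrases.** Regression estimation, point process, correlation functions, exact minimax constant, adaptation.

## 1. Introduction

### 1.1. Regression estimation with a point process covariate

Denote by $\mathscr S$ the set of finite counting measures on $\mathbb X=[-M,M]^d$, and by $|\eta|$ the number of points of $\eta\in\mathscr S$. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathscr S\times\mathbb R$. The risk of an estimator $\hat r$ of the regression function $r$ is $\mathbb E(\hat r(X)-r(X))^2$, with $X$ independent of the sample. The problem is infinite-dimensional as soon as $|X|$ is unbounded.

Cadre and Truquet [4] studied a Poisson covariate with a positive Lipschitz intensity. They assumed that $Y$ is bounded and that the $k$th Wiener–Itô kernel of $r$ is $L^k$-Lipschitz. With $\ln_2n=\ln\ln n$, their estimator satisfies
$$\limsup_{n\to\infty}\frac{\ln\mathbb E(\hat r(X)-r(X))^2}{\sqrt{\ln n\ln_2n}}\le-\sqrt{\frac{\alpha}{2d}}\tag{1.1}$$
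for some $\alpha<1$, and they asked whether this rate can be beaten.

Minimax results for finitely many Poisson chaoses are due to Cadre, Klutchnikoff and Massiot [3]. For a Brownian covariate, Bertin and Klutchnikoff [2] obtained minimax rates for finite expansions and an upper bound for infinite ones. These three papers rest on the orthogonality of the chaoses. In the different problem of Wasserstein convergence of empirical laws of point processes, Huang et al. [7] meet rates on the scale (1.1), and obtain lower bounds from the Janossy measure of a well-chosen cardinality.

Here we remove the Poisson assumption, allow any integer smoothness, and determine the minimax risk itself rather than its logarithm.

### 1.2. Expansion of the regression function

Suppose that $X$ has Janossy densities $j_m$. These are symmetric functions such that, for $F\ge0$,
$$\mathbb EF(X)=\sum_{m\ge0}\frac1{m!}\int_{\mathbb X^m}F(\delta_{x_1}+\dots+\delta_{x_m})\,j_m(x)\,dx.$$
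The correlation functions of $X$ are
$$\rho_k(x)=\sum_{l\ge0}\frac1{l!}\int_{\mathbb X^l}j_{k+l}(x,y)\,dy,\qquad x\in\mathbb X^k.$$
We treat two models together. They differ by a centring measure $\mu$.

- In the *general model*, $\mu=0$.
- In the *chaos model*, $X$ is a Poisson process and $\mu$ is its mean measure, as in [4].

Let $\Pi$ be a Poisson process with mean measure $\mu$, so that $\Pi$ is empty if $\mu=0$. Let $\Delta_k$ be the set of $k$-tuples of distinct points, and put
$$f_k(x)=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,\mathbb E\,r\Big(\Pi+\sum_{i\in S}\delta_{x_i}\Big),\qquad I_k(g)=\int_{\Delta_k}g\,d(X-\mu)^{\otimes k}.\tag{1.2}$$
In both models, a bounded $r$ satisfies
$$r(X)=f_0+\sum_{k\ge1}\frac1{k!}I_k(f_k).\tag{1.3}$$
In the general model this is Möbius inversion: $r(X)$ is the sum of the interactions $f_{|S|}(S)$ over all subconfigurations $S\subset X$. In the chaos model it is the $\mathbb L^2$ expansion of Last and Penrose [9], and for symmetric square integrable $g,g'$,
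$$\mathbb EI_k(g)I_l(g')=\mathbf 1_{\{k=l\}}\,k!\int_{\mathbb X^k}gg'\rho_k.\tag{1.4}$$
The identity (1.4) fails in the general model.

We prove that, when the derivatives of $f_k$ of orders $1,\dots,s$ are bounded by $L^k$, the minimax risk in either model is equivalent to
$$\Psi_n=\sum_{k\ge1}\psi_k,\qquad \psi_k=\Big(\frac e{2\pi dk}\Big)^{s}\frac1{n\,k!}\int_{\mathbb X^k}\big(nL^{2k}\rho_k(x)\big)^{\frac{dk}{dk+2s}}dx.\tag{1.5}$$
Section 2 describes the estimator and states the results. They are proved in Section 3 from the lemmas of Section 4.

## 2. Regression estimate

### 2.1. Notation and heuristic of the estimate

*Notation.* The Euclidean norm of a vector or an array is $\|\cdot\|$, and $\nabla^if$ is the array of all partial derivatives $\partial_{a_1}\cdots\partial_{a_i}f$. We write $\|g\|_X^2=\int g^2\,d\mathbb P_X$ and $\operatorname{cas}=\cos+\sin$. When an order $k$ is given, $D=dk$. The volume of the unit ball of $\mathbb R^D$ is $v_D$.

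*Heuristics.* Near a point $x\in\mathbb X^k$, keep the frequencies of $f_k$ of norm at most $R$. If (1.4) held, this would cost $\rho_k(x)L^{2k}R^{-2s}$ in squared bias and about $v_D(R/2\pi)^D/n$ in variance, per unit volume. Symmetry divides both costs by $k!$, a gain studied for fixed $k$ in [14]. For large $D$, a radius slightly below the balancing one makes the variance negligible and hardly changes the bias. This suggests (1.5).

Without (1.4), the errors attached to different subconfigurations interfere. On a small cube, however, they interfere only through Fourier modes that are constant in one of the points. Such modes are few, so we can keep them up to a much higher frequency. This restores (1.4) as an asymptotic inequality with constant one (Lemma 4.3).

### 2.2. Construction of the estimator

*Partition.* For $n$ large, set
$$N=\Big\lfloor\frac{\sqrt{\ln n}}{(\ln_2n)^{1/4}}\Big\rfloor,\quad A=\ln_2n,\quad p=\big\lceil e^{(\ln n)^{1/4}}\big\rceil,\quad h=\frac{2M}{p^2},\quad h_+=h(1+h).$$
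Let $\mathcal C$ be the partition of $\mathbb X$ into cubes of side $h$. We identify $c=(c_1,\dots,c_k)\in\mathcal C^k$ with the cube $c_1\times\dots\times c_k$, and denote by $c^+$ the concentric cube of side $h_+$.

*Linear spaces.* A *profile* is a map $R:\bigcup_{k=1}^N\mathcal C^k\to\{1,\dots,n\}$ that is invariant under permutations of the factors. For $\omega=(\omega_1,\dots,\omega_k)\in(\mathbb R^d)^k$, let $z(\omega)$ be the number of indices $i$ with $\omega_i=0$. Define
$$\Omega_R(c)=\big\{\omega\in(2\pi/h_+)\mathbb Z^{D}:\ \|\omega\|\le R(c)A^{z(\omega)}\big\}.$$
The space $V_R$ is spanned by the constant $1$ and the functions
$$\eta\mapsto\int_{\Delta_k\cap c}\operatorname{cas}\langle\omega,x\rangle\,\eta^{\otimes k}(dx),\qquad 1\le k\le N,\ c\in\mathcal C^k,\ \omega\in\Omega_R(c).$$

*Regression estimate.* We use penalized least squares, in the spirit of [1]. Put
$$\mathcal L_n(g)=\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2,\qquad \operatorname{pen}(R)=\frac{(\ln n)^8\dim V_R}n.$$
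Let $(\hat R,\hat g)$ be a measurable minimizer of $\mathcal L_n(g)+\operatorname{pen}(R)$ over all profiles $R$ and all $g\in V_R$. The estimator $\hat r$ is $\hat g$ truncated to $[-\ln n,\ln n]$. It depends only on the data and on $\mathbb X$.

### 2.3. Results

Fix an integer $s\ge1$ and $B,L>0$.

**H1.** $|Y|\le B$.

**H2.** The $j_m$ are positive, and there are $\kappa\ge1$ and $\gamma\ge2$ such that, for all $m\ge1$ and $x,y\in\mathbb X^m$,
$$j_m(x)\le\kappa j_{m-1}(x_1,\dots,x_{m-1}),\qquad |\ln j_m(x)|\le\kappa m^\gamma,\qquad |\ln j_m(x)-\ln j_m(y)|\le\kappa m^\gamma\|x-y\|.$$

**H3.** For each $k\ge1$, $f_k$ agrees almost everywhere on $\mathbb X^k$ with a function on $\mathbb R^{dk}$ whose weak derivatives satisfy $\|\nabla^if_k\|\le L^k$ for $1\le i\le s$.

The first inequality in H2 is local stability (see [12]). Here are three examples satisfying H2, in which $\varphi$ is positive and Lipschitz on $\mathbb X$.

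- *Poisson processes:* $j_m=e^{-\int\varphi}\varphi^{\otimes m}$.
- *Cox processes:* $j_m=\mathbb E\,e^{-\int\Phi}\Phi^{\otimes m}$, where $\Phi$, $1/\Phi$ and the Lipschitz constant of $\Phi$ have deterministic bounds.
- *Repulsive Gibbs processes:* $j_m(x)\propto\varphi^{\otimes m}(x)\exp(-\sum_{i<l}U(x_i,x_l))$, where $U\ge0$ is symmetric, Lipschitz and positive on the diagonal.

Lipschitz functions extend with the same constant. Hence, in the chaos model with $s=1$, H1–H3 are the assumptions H1–H3 of [4] on the cube.

Fix one of the two models and a law of $X$ satisfying H2. Let $\mathcal P$ be the set of laws of $(X,Y)$ that have this marginal and satisfy H1 and H3.

**Theorem 2.1.** *Under H1, for $n\ge n_0(d,M,B)$,*
$$\Big(1-\frac1{\ln n}\Big)\mathbb E(\hat r(X)-r(X))^2\le\min_R\Big\{\inf_{g\in V_R}\|g-r\|_X^2+\operatorname{pen}(R)\Big\}+\frac1{\sqrt n}.\tag{2.1}$$
*Moreover, under H2 and for all $s$, $L$ and $B$,*
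$$\sup_{\mathcal P}\mathbb E(\hat r(X)-r(X))^2\le(1+o(1))\Psi_n.$$

No estimator does better, even if it may use $s$, $L$, $B$ and the law of $X$.

**Theorem 2.2.** *Under H2, the minimax risk $\mathfrak M_n=\inf_{\tilde r}\sup_{\mathcal P}\mathbb E(\tilde r(X)-r(X))^2$ satisfies*
$$\lim_{n\to\infty}\frac{\mathfrak M_n}{\Psi_n}=1.$$

On the logarithmic scale, the covariate matters only through the law of its number of points.

**Corollary 2.3.** *Under H2,*
$$\ln\mathfrak M_n\sim-\min_{k\ge1}\Big\{\ln\frac1{\mathbb P(|X|=k)}+\frac{2s\ln n}{dk}\Big\}.\tag{2.2}$$

*(i) For the Poisson and Cox processes above, $\ln\mathfrak M_n\sim-2\sqrt{(s/d)\ln n\ln_2n}$.*

*(ii) For the Gibbs processes above, $\ln\mathfrak M_n\sim-3\,\mathcal E^{1/3}\big((s/d)\ln n\big)^{2/3}$, where $\mathcal E>0$ is the minimum of $\frac12\iint U\,dP\,dP$ over probability measures $P$ on $\mathbb X$.*

*(iii) For the Poisson process, with $\Lambda=\int\varphi$ and $G=\exp(\Lambda^{-1}\int\varphi\ln\varphi)$,*
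$$\mathfrak M_n\sim\Big(\frac e{2\pi d}\Big)^s(L^2G)^{-2s/d}\sum_{k\ge1}\frac{(\Lambda L^2)^k}{k^s\,k!}\,n^{-2s/(dk+2s)}.$$

In the setting of [4], the optimal constant in (1.1) is therefore $2/\sqrt d$, which exceeds $\sqrt{\alpha/(2d)}$ by a factor greater than $2\sqrt2$. Part (ii) shows that repulsion changes the scale of the rate altogether.

These results concern statistical accuracy only, since the search over all profiles is not a practical algorithm. Assumption H2 also excludes vanishing Janossy densities, as for determinantal processes, and counts with tails heavier than every Poisson tail. We do not treat these cases.

Our lower bound follows Pinsker [13] in using a nearly Gaussian prior. For sharp results on ellipsoids in growing dimension, see [8, 11]. Liu [10] cuts off a Gaussian trigonometric prior to make it Lipschitz, at the price of a constant factor. Lemma 4.4 gives a cut-off that controls $s$ derivatives and asymptotically loses nothing.

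## 3. Proofs of Theorems 2.1 and 2.2

Fix $\theta>1$, and take $n$ large. The letter $C$ denotes constants that depend only on $\theta,s,L,B,d,M$ and the law of $X$. All terms $o(1)$ are uniform in $k\le N$, in the cubes and over $\mathcal P$. Put $u=(\ln n)/N$ and $N_0=\lceil(\ln_2n)^2\rceil$. Since $u\sim N\sqrt{\ln_2n}$,
$$C^N,\ A^N\text{ and }1/h\text{ are }e^{o(u)},\qquad N^C/p\to0,\qquad u=o(N\ln N).\tag{3.1}$$
For $c\in\mathcal C^k$, let $\rho(c)=\inf_c\rho_k$ and
$$\nu(c)=\big(nL^{2k}\rho(c)\big)^{\frac D{D+2s}},\qquad R_*(c)=\sqrt{2\pi D/e}\ \nu(c)^{1/D}.$$
A direct computation and Stirling's formula give
$$\rho(c)L^{2k}R_*(c)^{-2s}=\Big(\frac e{2\pi D}\Big)^s\frac{\nu(c)}n,\qquad \frac{\nu(c)}{C\sqrt D}\le v_D\Big(\frac{R_*(c)}{2\pi}\Big)^D\le\nu(c).\tag{3.2}$$
We call *blocks* the cubes of the coarser partition of $\mathbb X^k$ with side $2M/p$. By Lemma 4.2, $\rho_k$ is constant on each block up to a factor $1+o(1)$. In particular,
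$$\psi_k=(1+o(1))\frac{h^D}{k!}\sum_{c\in\mathcal C^k}\rho(c)L^{2k}R_*(c)^{-2s}.\tag{3.3}$$
By Lemma 4.1(i), every negative power of $n$ is $o(\Psi_n)$. We also use that, for $t\ge\sqrt D$, the number of points of $\mathbb Z^D$ of norm at most $t$ lies between $v_D(t-\sqrt D)^D$ and $v_D(t+\sqrt D)^D$.

The upper bound depends on the following lemma, which is proved at the end of the section.

**Lemma 3.1.** *Under H2, there is a profile $R$ such that $\operatorname{pen}(R)=o(\Psi_n)$ and, uniformly over $\mathcal P$,*
$$\inf_{g\in V_R}\|g-r\|_X^2\le(\theta^{2s}+o(1))\Psi_n.$$

**Proof of Theorem 2.1.** We use two results of [5]. They apply on $\mathscr S$ because it is a standard Borel space.

Let $|Y|\le b$ with $b\ge1$. Let $\mathcal F$ be a class of functions bounded by $b$, and $\mathcal N(t)$ the supremum of its empirical $\mathbb L^1$ covering numbers at radius $t$. By [5, Theorem 11.4], for $\alpha,\beta>0$ and $0<\varepsilon\le1/2$, the inequality
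$$(1-\varepsilon)\|f-r\|_X^2\le\mathcal L_n(f)-\mathcal L_n(r)+\varepsilon(\alpha+\beta)\tag{3.4}$$
holds for all $f\in\mathcal F$, except with probability at most
$$14\,\mathcal N\Big(\frac{\beta\varepsilon}{20b}\Big)\exp\Big(-\frac{\varepsilon^2(1-\varepsilon)\alpha n}{214(1+\varepsilon)b^4}\Big).$$
If $\mathcal F$ consists of the truncations at $\pm b$ of a linear space of dimension $m\ge1$, then $\mathcal N(t)\le(C_0b/t)^{C_0m}$ for $t<b/2$, with $C_0$ absolute [5, Lemma 9.2, Theorems 9.4 and 9.5].

Apply this to each $V_R$, with $b=1/\varepsilon=\ln n$, $\beta=1/n$ and $\alpha=\operatorname{pen}(R)+n^{-1/2}$. The penalty absorbs the covering number, so each exceptional probability is at most $14\exp(-\sqrt n/(642\ln^6n))$. There are at most $n^{Np^{2dN}}\le\exp(n^{1/4})$ profiles. Thus (3.4) holds for all of them with probability at least $1-1/n$.

Truncation does not increase $\mathcal L_n$. So on this event, for every $R$ and $g\in V_R$,
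$$(1-\varepsilon)\|\hat r-r\|_X^2\le\mathcal L_n(g)-\mathcal L_n(r)+\operatorname{pen}(R)+2\varepsilon n^{-1/2}.$$
Off the event, the same inequality holds with $8b^2$ added to the right-hand side. Taking expectations gives (2.1). The second assertion follows from Lemma 3.1, on letting $n\to\infty$ and then $\theta\downarrow1$. ∎

**Proof of Theorem 2.2.** Only the lower bound remains to be proved.

*Step 1: a Gaussian function.* Consider the cubes $c\in\mathcal C^k$, $N_0\le k\le N$, that have distinct factors and satisfy $\rho(c)\ge n^{-1/2}$. Let $\mathcal K$ contain one such cube from each permutation orbit. For $c\in\mathcal K$, put
$$R_c=\theta R_*(c),\qquad b_c=\frac{L^k}{\theta R_c^s},\qquad \Omega_c=\{\omega\in(2\pi/h)\mathbb Z^D:\|\omega\|\le R_c\}.$$
Then $R_c\ge e^{u/C}$, and (3.1)–(3.2) give
$$|\Omega_c|\ge\frac{\theta^Dh^D\nu(c)}{C\sqrt D},\qquad \rho(c)b_c^2\le\frac{\nu(c)}{nD}.\tag{3.5}$$
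Furthermore,
$$\Sigma_n:=\sum_{c\in\mathcal K}h^D\rho(c)b_c^2=(\theta^{-2s-2}+o(1))\Psi_n.\tag{3.6}$$
This follows from (3.3), because the omitted terms are negligible:

- The orders outside $[N_0,N]$ contribute $o(\Psi_n)$, by Lemma 4.1.
- In each block, the proportion of cubes with a repeated factor is at most $k^2p^{-d}$.
- Cubes with $\rho(c)<n^{-1/2}$ have $\nu(c)\le1+\sqrt nL^{2k}$, so they contribute at most $Cn^{-1/2}$.

Let $\xi=(\xi_{c,\omega})$ be a standard Gaussian vector, and set
$$Z_c(x)=|\Omega_c|^{-1/2}\sum_{\omega\in\Omega_c}\xi_{c,\omega}\operatorname{cas}\langle\omega,x\rangle.$$
Each $Z_c(x)$ has variance one. Let $q_k^*$ be the symmetric function that equals $b_cZ_c$ on each $c\in\mathcal K\cap\mathcal C^k$ and vanishes outside the orbits of these cubes. The function $r^*=\sum_kI_k(q_k^*)/k!$ is linear in $\xi$. By Lemma 4.3(iii),
$$\mathbb E\|r^*\|_X^2=(1+o(1))\Sigma_n.\tag{3.7}$$

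*Step 2: a nearby prior on $\mathcal P$.* Let $F_c$ be the function that Lemma 4.4 associates with $Z_c$. Let $\chi_c$ be a product of smooth one-dimensional cut-offs with values in $[0,1]$. We take it compactly supported inside $c$, equal to $1$ on the concentric cube of side $h(1-h)$, and such that $\|\nabla^i\chi_c\|\le C(D/h^2)^i=e^{o(u)}$ for $i\le s$.

Define $q_k$ in the same way as $q_k^*$, with $\chi_cF_c$ in place of $Z_c$. It is smooth on $\mathbb R^D$. Since $D\ge N_0\to\infty$, Lemma 4.4 and Leibniz's rule give, for every $\xi$,
$$|q_k|\le e^{-u/C},\qquad \|\nabla^iq_k\|\le(1+o(1))\,b_cR_c^i\le(\theta^{-1}+o(1))L^k\quad\text{on }c,\quad 1\le i\le s.\tag{3.8}$$
The field $\chi_cF_c-Z_c$ is odd in $\xi$, hence centred. Its second moment, averaged over $c$, is at most $C/\ln D+Dh$. By Lemma 4.3(iii), the function $r^0=\sum_kI_k(q_k)/k!$ satisfies $\mathbb E\|r^0-r^*\|_X^2=o(\Sigma_n)$.

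Let $r_\xi$ be the modification of $r^0$ given by Lemma 4.5. By (3.8) and (3.1), $|r_\xi|\le B$ and $r_\xi$ satisfies H3, for every $\xi$. Lemma 4.1(iii) gives
$$\|r_\xi-r^0\|_X^2\le C\sum_{m\ge N}4^m\,\mathbb P(|X|=m)=o(\Psi_n).$$
Therefore
$$\mathbb E\|r_\xi-r^*\|_X^2=o(\Sigma_n).\tag{3.9}$$
Let $P_\xi\in\mathcal P$ be the law under which, given $X$, $Y=\pm B$ with probabilities $(1\pm r_\xi(X)/B)/2$.

*Step 3: the sample says little about $r^*$.* Let $\mathcal D$ be a sample from $P_\xi$, and put $\bar\xi=\mathbb E(\xi|\mathcal D)$. For any law $Q$, the entropy inequality applied to linear functions shows that half the squared norm of the mean of $Q$ is at most its Kullback divergence from the standard Gaussian law. Hence $\frac12\mathbb E\|\bar\xi\|^2$ is at most the mutual information between $\xi$ and $\mathcal D$.

Let $P^\circ$ be the law under which $Y=\pm B$ is symmetric and independent of $X$. The mutual information is at most $n\,\mathbb E\,\mathrm{KL}(P_\xi,P^\circ)$, and
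$$\mathrm{KL}(P_\xi,P^\circ)\le\chi^2(P_\xi,P^\circ)=\|r_\xi\|_X^2/B^2.$$
By (3.7) and (3.9), we get $\mathbb E\|\bar\xi\|^2\le Cn\Sigma_n$.

The function $\bar r=\mathbb E(r^*|\mathcal D)$ is $r^*$ with $\xi$ replaced by $\bar\xi$. The functions $\operatorname{cas}\langle\omega,\cdot\rangle$, $\omega\in\Omega_c$, are orthogonal on $c$ with squared norm $h^D$. So Lemma 4.3(i) and (3.5) yield
$$\|\bar r\|_X^2\le C\sum_{c\in\mathcal K}\theta^{k/2}\,\frac{\rho(c)b_c^2h^D}{|\Omega_c|}\sum_{\omega\in\Omega_c}\bar\xi_{c,\omega}^2\le\frac{C\theta^{-N_0/2}}n\|\bar\xi\|^2.$$
Thus $\mathbb E\|\bar r\|_X^2=o(\Sigma_n)$, and every estimator $\tilde r$ satisfies
$$\mathbb E\|\tilde r-r^*\|_X^2\ge\mathbb E\|r^*\|_X^2-\mathbb E\|\bar r\|_X^2=(1+o(1))\Sigma_n.$$
By (3.9) and the triangle inequality, the same lower bound holds for $\mathbb E\|\tilde r-r_\xi\|_X^2$, and so for $\mathfrak M_n$. We conclude from (3.6) by letting $\theta\downarrow1$. ∎

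**Proof of Corollary 2.3.** Let $\phi_n(k)$ be the expression minimized in (2.2). By (4.1) and (4.2) below, $-\ln\psi_k=(1+o(1))\phi_n(k)$ uniformly in $k\ge N_0$, and $\min\phi_n\ge\sqrt{\ln n}/C$. By Lemma 4.1, $\Psi_n$ lies between $\sup_{k\ge N_0}\psi_k$ and $2N$ times this supremum. For $k<N_0$ we have $\phi_n(k)\ge(\ln n)/(CN_0)$, so these orders do not attain the minimum, by Lemma 4.1(i). This proves (2.2).

In case (i), $C^{-k}\le j_k\le C^k$, so $-\ln\mathbb P(|X|=k)\sim k\ln k$. The minimum is reached at $k\sim2\sqrt{s\ln n/(d\ln_2n)}$ and has the stated value.

In case (ii), $\mathcal E>0$ by compactness. Every configuration of $k$ points has $\sum_{i<l}U(x_i,x_l)\ge\mathcal Ek^2-Ck$. Sampling from a minimizing $P$ shows that some configuration has energy at most $\mathcal Ek^2$. Moving each of its points by at most $1/k$ changes the energy by $O(k)$. Hence $-\ln\mathbb P(|X|=k)=\mathcal Ek^2+O(k\ln k)$, and the minimum is reached at $k^3\sim s\ln n/(d\mathcal E)$.

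In case (iii), $\rho_k=\varphi^{\otimes k}$ and, as $k\to\infty$,
$$\Big(\int(L^2\varphi)^{dk/(dk+2s)}\Big)^k\sim(\Lambda L^2)^k(L^2G)^{-2s/d}.$$
Any fixed number of terms is negligible in both series, which gives the result. ∎

**Proof of Lemma 3.1.** Define $\tilde\nu(c)$ in the same way as $\nu(c)$, with $\max(\rho(c),n^{-1/2})$ in place of $\rho(c)$. Take
$$R(c)=\big\lceil\theta^{-1}\sqrt{2\pi D/e}\ \tilde\nu(c)^{1/D}\big\rceil.$$
Then $e^{u/C}\le R(c)\le n$ and $R(c)\ge R_*(c)/\theta$.

*Dimension.* Let $t=R(c)h_+/(2\pi)$. Since $v_{l-1}\le C\sqrt l\,v_l$, the number of $\omega\in\Omega_R(c)$ with $z(\omega)=i$ is at most
$$\binom ki v_{D-di}\big(A^i(t+\sqrt D)\big)^{D-di}\le v_D(t+\sqrt D)^D\Big[kA^D\big(C\sqrt D/t\big)^d\Big]^i.$$
The bracket tends to zero by (3.1). Hence $|\Omega_R(c)|\le C\theta^{-D}h^D\tilde\nu(c)$.

Permuting the components of $c$ and $\omega$ together does not change the corresponding generator of $V_R$. Therefore
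$$\dim V_R\le1+\sum_{k\le N}\frac1{k!}\sum_{c\in\mathcal C^k}\sigma(c)|\Omega_R(c)|,$$
where $\sigma(c)=\prod_{i=1}^k(1+\#\{l<i:c_l=c_i\})$ is the number of permutations fixing $c$. If $c$ is uniform in a block, its factors are independent and each takes $p^d$ values. Successive conditioning bounds the mean of $\sigma(c)$ by $(1+kp^{-d})^k\le2$.

Now $\tilde\nu$ is nearly constant on blocks, and $\tilde\nu(c)\le\nu(c)+1+\sqrt nL^{2k}$. So (3.2) and (3.3) give
$$\dim V_R\le Cn\sum_{k\le N}k^s\theta^{-k}\psi_k+C\sqrt n.$$
We have $(\ln n)^8k^s\theta^{-k}\to0$ uniformly in $k\ge N_0$. With Lemma 4.1(ii), this yields $\operatorname{pen}(R)=o(\Psi_n)$.

*Approximation.* After averaging over permutations, we may take the extension in H3 to be symmetric. By (1.2), $|f_k|\le2^kB$ on $\mathbb X^k$, so $|f_k|\le C^k$ on every $c^+$.

Let $\chi$ be a product of translates of one smooth cut-off with values in $[0,1]$. We take it equal to $1$ on $c$, compactly supported inside $c^+$, and such that $\|\nabla^i\chi\|\le C(D/h^2)^i$ for $i\le s+1$. Expand
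$$\chi f_k=\sum_\omega\beta_\omega e^{\mathrm i\langle\omega,\cdot\rangle}\quad\text{on }c^+.$$
We have $\nabla^s(\chi f_k)=\chi\nabla^sf_k+Q$, where $Q$ involves derivatives of $f_k$ of order at most $s-1$. Hence $\|\nabla Q\|\le e^{o(u)}$. Parseval's identity gives
$$\Big(\sum_{\|\omega\|>R(c)}\|\omega\|^{2s}|\beta_\omega|^2\Big)^{1/2}\le L^k+\frac{e^{o(u)}}{R(c)}=(1+o(1))L^k.$$
By the definition of $\Omega_R(c)$, it follows that
$$\sum_{\omega\notin\Omega_R(c)}A^{2z(\omega)}|\beta_\omega|^2\le(1+o(1))L^{2k}R(c)^{-2s}.$$
Let $g_k$ be equal, on each $c$, to the partial Fourier sum over $\Omega_R(c)$. This function is symmetric. Lemma 4.3(ii) and (3.3) show that
$$\Big\|\sum_{k\le N}\frac{I_k(f_k-g_k)}{k!}\Big\|_X^2\le(\theta^{2s}+o(1))\Psi_n.$$

It remains to bound the terms $k>N$ of (1.3). Let $a_k=\frac1{k!}\int\rho_k$. In the general model, their sum is at most $B3^{|X|}\mathbf 1_{\{|X|>N\}}$ in absolute value. In the chaos model, we apply (1.4). In both cases the squared norm of the sum is at most $B^2\sum_{k>N}9^ka_k$, which is $o(\Psi_n)$ by Lemma 4.1(iii). So $g=f_0+\sum_{k\le N}I_k(g_k)/k!$ has the required accuracy.

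*Membership of $V_R$.* In the general model, $g\in V_R$ by definition. In the chaos model, $I_k(g_k)$ also contains the terms obtained by integrating some variables against $\mu$. Integrating one variable replaces $(c,\omega)$ by a pair $(c',\omega')$ with one component removed. We have $\|\omega'\|\le\|\omega\|$ and $z(\omega')\ge z(\omega)-1$, so it suffices to check that $R(c')\ge AR(c)$ for $k\ge2$.

Here $C^{-k}\le\rho(c)\le C^k$. Thus $R(c)$ is within a constant factor of $\sqrt k\,n^{1/(dk+2s)}$, and
$$\frac{R(c')}{R(c)}\ge\frac1C\exp\Big(\frac{d\ln n}{(dN+2s)^2}\Big)\ge\frac1C\,e^{\sqrt{\ln_2n}/C}\ge A.\qquad∎$$

## 4. Auxiliary results

### 4.1. Correlation functions

Write $a_k=\frac1{k!}\int\rho_k$, $\epsilon_k=2s/(dk+2s)$ and $|\mathbb X|=(2M)^d$. Local stability gives $j_k\le\rho_k\le e^{\kappa|\mathbb X|}j_k$ and $\rho_k(x)\le\kappa\rho_{k-1}(x_1,\dots,x_{k-1})$. Since $\rho_0=1$,
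$$\rho_k\le\kappa^k,\qquad a_k\le\frac{\kappa|\mathbb X|}k\,a_{k-1},\qquad \mathbb P(|X|=k)\le a_k\le C\,\mathbb P(|X|=k).\tag{4.1}$$
Using $\rho_k\le\kappa^k$ for the lower bound and Jensen's inequality for the upper bound, we obtain
$$C^{-k}a_k\,n^{-\epsilon_k}\le\psi_k\le C^ka_k^{1-\epsilon_k}\,n^{-\epsilon_k}.\tag{4.2}$$

**Lemma 4.1.** *Under H2:*

*(i) $\Psi_n\ge\exp(-C(\ln n)^{\gamma/(\gamma+1)})$;*

*(ii) $(\ln n)^8\sum_{k<N_0}\psi_k=o(\Psi_n)$;*

*(iii) for each fixed $K\ge1$, $\sum_{k\ge N}(K^ka_k+\psi_k)=o(\Psi_n)$.*

*Proof.* By H2, $a_k\ge e^{-Ck^\gamma}$. Taking $k=\lceil(\ln n)^{1/(\gamma+1)}\rceil$ in (4.2) gives (i). By (4.1) and (4.2), $\sum_{k<N_0}\psi_k\le Cn^{-\epsilon_{N_0}}$, so (ii) follows from (i).

For (iii), let $l=\lfloor N/2\rfloor$. By (4.1),
$$\sum_{k\ge N}K^ka_k\le K^la_l\sum_{k\ge N}\big(K\kappa|\mathbb X|/l\big)^{k-l}\le a_l\,e^{-(N\ln N)/3}.$$
On the other hand, $\Psi_n\ge\psi_l\ge a_le^{-Cu}$. The sum above is thus $o(\Psi_n)$, by (3.1).

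Finally, when $\epsilon_k\le1/2$, (4.2) gives $\psi_k\le C^k(a_k+\sqrt{a_k/n})$. The first term has just been treated, and the second sums to $O(n^{-1/2})$. ∎

**Lemma 4.2.** *Assume H2. Uniformly in $k\le N$, $\sup\rho_k\le(1+o(1))\inf\rho_k$ on each block. Moreover, if $t_n\to1$, then for $c\in\mathcal C^k$,*
$$\sum_{l\ge0}\frac{t_n^{\,l}h^{dl}}{l!}\sum_{c'\in\mathcal C^l}\sup_{c\times c'}j_{k+l}\le(1+o(1))\rho(c).$$

*Proof.* For $m\le2N$, the oscillation of $\ln j_m$ on a cube of side $2M/p$ is at most $CN^{\gamma+1/2}/p=o(1)$.

Fix $l_0$. In the series above, and in the series defining $\rho_k$, each term with $l\le l_0$ is therefore within a factor $1+o(1)$ of the corresponding term of $\rho_k(x)$, for any $x$ in the block. By local stability, the remaining terms sum to at most
$$2\rho_k(x)\sum_{l>l_0}\frac{(2\kappa|\mathbb X|)^l}{l!}.$$
Let $n\to\infty$, and then $l_0\to\infty$. ∎

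### 4.2. Substitutes for the isometry

Part (ii) of the next lemma uses Hoeffding's decomposition [6] on each small cube, in Fourier form.

**Lemma 4.3.** *Assume H2. Let $e_k$, $1\le k\le N$, be symmetric square integrable functions on $\mathbb X^k$, and let $E=\sum_kI_k(e_k)/k!$.*

*(i) We have $\displaystyle\|E\|_X^2\le C\sum_k\frac{\theta^{k/2}}{k!}\int e_k^2\rho_k$.*

*(ii) Suppose that on each $c\in\mathcal C^k$, $e_k$ is the restriction of a function $e_c=\sum_\omega\hat e_c(\omega)e^{\mathrm i\langle\omega,\cdot\rangle}$ in $\mathbb L^2(c^+)$, where $\omega$ ranges over $(2\pi/h_+)\mathbb Z^D$. Put $W(c)=\sum_\omega A^{2z(\omega)}|\hat e_c(\omega)|^2$. Then*
$$\|E\|_X^2\le(1+o(1))\sum_k\frac{h^{dk}}{k!}\sum_{c\in\mathcal C^k}\rho(c)W(c).$$

*(iii) Suppose that the $e_k$ are centred random fields with bounded variance, which vanish on cubes with a repeated factor. Suppose also that their restrictions to distinct permutation orbits of cubes, of all orders, are independent. Then*
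$$\mathbb E\|E\|_X^2=(1+o(1))\sum_k\frac1{k!}\int\mathbb E(e_k^2)\,\rho_k.$$

*Proof.* In the chaos model, all three statements follow from (1.4), with Lemma 4.2 and Parseval's identity for (ii).

Assume now that $\mu=0$. Then $E=\sum_{S\subset X}e(S)$, where $e(S)=0$ if $S$ is empty or $|S|>N$. By the definition of the $j_m$, for $H\ge0$,
$$\mathbb E\sum_{S\subset X,\,|S|=k}H(S,X\setminus S)=\frac1{k!}\sum_{l\ge0}\frac1{l!}\iint H(x,y)\,j_{k+l}(x,y)\,dx\,dy.\tag{4.3}$$
Note also that $j_{k+l}(x,y)\le\kappa^l\rho_k(x)$.

(i) Let $t=\sqrt\theta-1$ and $m=|X|$. Since $\sum_St^{m-|S|}=(1+t)^m$, the Cauchy–Schwarz inequality gives
$$E^2\le\sum_S(1+t)^{|S|}(1+1/t)^{m-|S|}e(S)^2.$$
The claim follows from (4.3).

(ii) Fix $m$ and $c\in\mathcal C^m$. On $c$, the function $E$ is the restriction of $\sum_{S\subset\{1,\dots,m\}}e_{c_S}(x_S)$, which is defined on $c^+$. Its Fourier coefficient at $\omega$ is $\sum_{S\supset T}\hat e_{c_S}(\omega_S)$, where $T=\{i:\omega_i\ne0\}$.

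For $S\supset T$ we have $z(\omega_S)=|S|-|T|$. By the Cauchy–Schwarz inequality, the squared modulus of the coefficient is at most
$$(1+1/A)^{m-|T|}\sum_{S\supset T}A^{|S|-|T|}|\hat e_{c_S}(\omega_S)|^2=\sum_{S\supset T}(1+1/A)^{m-|S|}(1+A)^{z(\omega_S)}|\hat e_{c_S}(\omega_S)|^2.$$
Summing over $\omega$ and using $1+A\le A^2$, we get
$$\int_cE^2j_m\le h_+^{dm}\Big(\sup_cj_m\Big)\sum_S(1+1/A)^{m-|S|}W(c_S).$$
Divide by $m!$, and sum over $c$ and $m$. With $t_n=(1+1/A)(1+h)^d$, the symmetry of $j_m$ yields
$$\|E\|_X^2\le\sum_k\frac{h_+^{dk}}{k!}\sum_{c\in\mathcal C^k}W(c)\sum_{l\ge0}\frac{t_n^{\,l}h^{dl}}{l!}\sum_{c'\in\mathcal C^l}\sup_{c\times c'}j_{k+l}.$$
Since $(1+h)^{dN}\to1$, Lemma 4.2 completes the proof of (ii).

(iii) Expand the square, and first take the expectation over the fields. By (4.3), the diagonal terms give exactly $\sum_k\frac1{k!}\int\mathbb E(e_k^2)\rho_k$.

A term with $S\ne S'$ vanishes unless $S$ and $S'$ occupy the same $k$ distinct cubes of $\mathcal C$. In that case we bound it by $\frac12\mathbb E(e(S)^2+e(S')^2)$. Given $S$, there are at most $2^\tau-1$ such sets $S'$, where $\tau$ counts the points of $X\setminus S$ in the cubes occupied by $S$. By (4.3), the off-diagonal terms are bounded in absolute value by the diagonal sum times
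$$\sum_{l\ge0}\frac{\kappa^l}{l!}\Big((|\mathbb X|+Nh^d)^l-|\mathbb X|^l\Big)=e^{\kappa|\mathbb X|}\big(e^{\kappa Nh^d}-1\big)=o(1).\qquad∎$$

### 4.3. Two truncations

**Lemma 4.4.** *Let $D\ge3$ and $a,R>0$. Put $\Omega=\{\omega\in a\mathbb Z^D:\|\omega\|\le R\}$ and*
$$Z(x)=|\Omega|^{-1/2}\sum_{\omega\in\Omega}\xi_\omega\operatorname{cas}\langle\omega,x\rangle,$$
*where $\xi$ is standard Gaussian. There is a field $F$, smooth in $x$, odd in $\xi$, and lying between $0$ and $Z$, such that for all $\xi$ and $x$,*
$$|F(x)|\le\sqrt{\ln D},\qquad \|\nabla^iF(x)\|\le\Big(1+\frac C{\sqrt{\ln D}}\Big)R^i\quad(1\le i\le s).$$
*Moreover, $\mathbb E(F(x)-Z(x))^2\le C/\ln D$. Here $C$ depends only on $s$.*

*Proof.* By scaling, assume that $R=1$. The field $Z$ is stationary, with covariance $|\Omega|^{-1}\sum_\omega\cos\langle\omega,x-y\rangle$. For $1\le i\le s$, we have $\mathbb E\|\nabla^iZ\|^2\le1$. Put
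$$J_i=\|\nabla^iZ\|^2-\mathbb E\|\nabla^iZ\|^2,\qquad J=(J_1,\dots,J_s).$$
By the symmetries of $\Omega$, the matrix $|\Omega|^{-1}\sum\omega\omega^\top$ is scalar, and its trace is at most one. The variance formula for Gaussian quadratic forms then gives
$$\mathbb EJ_i(x)^2=\frac2{|\Omega|^2}\sum_{\omega,\omega'}\langle\omega,\omega'\rangle^{2i}\le\frac2{|\Omega|^2}\sum_{\omega,\omega'}\langle\omega,\omega'\rangle^2\le\frac2D.$$
The frequencies of $J$ have norm at most $2$. By Parseval's identity and stationarity, $\mathbb E\|\nabla^lJ(x)\|^2\le4^l\cdot2s/D$. The series
$$\Theta=\frac1D+\sum_{l\ge0}9^{-l}\|\nabla^lJ\|^2$$
converges uniformly with all its derivatives, and $\mathbb E\Theta(x)\le5s/D$. Leibniz's rule and the Cauchy–Schwarz inequality yield
$$\|\nabla^i\Theta\|\le\sum_{m=0}^i\binom im\sum_{l\ge0}9^{-l}\|\nabla^{l+m}J\|\,\|\nabla^{l+i-m}J\|\le6^i\,\Theta.\tag{4.4}$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$. With $T=\sqrt{\ln D}$, set
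$$w=\zeta\Big(-\frac{\ln\Theta}{\ln D}\Big),\qquad F=w\,T\tanh(Z/T).$$
Since $\Theta$ is even in $\xi$, $F$ is odd.

The Euclidean norm is multiplicative on tensor products, so the constants in the chain rule do not depend on $D$. Hence (4.4) implies $\|\nabla^iw\|\le C/T^2$ for $1\le i\le s$.

On the support of $w$ we have $\Theta\le D^{-1/4}$, and so $\|\nabla^iZ\|\le1+D^{-1/8}$. The first derivative of $T\tanh(\cdot/T)$ is bounded by $1$, and those of orders $2,\dots,s$ by $C/T$. Consequently $\|\nabla^iF\|\le1+C/T$.

Finally, $\mathbb P(w(x)\ne1)\le5sD^{-1/2}$ by Markov's inequality, and $|T\tanh(y/T)-y|\le|y|^3/T^2$. Therefore
$$\mathbb E(F(x)-Z(x))^2\le CT^{-4}+CD^{-1/4}\le C/\ln D.\qquad∎$$

A finite sum of multiple integrals is in general unbounded. The last lemma makes it bounded while controlling its kernels of every order.

**Lemma 4.5.** *Let $q_1,\dots,q_N$ be smooth symmetric functions with $|q_k|\le H$ and $\|\nabla^iq_k\|\le L^k$ for $1\le i\le s$. Put $q_k=0$ for $k=0$ and for $k>N$, and let $r^0=\sum_kI_k(q_k)/k!$. There is a function $r$ on $\mathscr S$, depending linearly on $(q_k)$, such that*
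$$|r|\le C^NH,\qquad |r(\eta)-r^0(\eta)|\le CH\,2^{|\eta|}\mathbf 1_{\{|\eta|\ge N\}}.$$
*Its kernels (1.2) extend smoothly to $\mathbb R^{dk}$, with $\|\nabla^i(f_k-q_k)\|\le C2^{-N}L^k$ for all $k\ge1$ and $1\le i\le s$.*

*Proof.* Expanding $(\eta-\mu)^{\otimes k}$ gives $r^0(\eta)=\sum_{S\subset\eta}g_{|S|}(S)$, where
$$g_k(x)=\sum_{l\ge0}\frac{(-1)^l}{l!}\int q_{k+l}(x,y)\,\mu^{\otimes l}(dy),\qquad q_k(x)=\sum_{l\ge0}\frac1{l!}\int g_{k+l}(x,y)\,\mu^{\otimes l}(dy).\tag{4.5}$$
Thus $|g_k|\le CH$, and $g_k=0$ for $k>N$.

Let $t=\min(L,1)/16$, let $\mathsf B_m$ be binomial with parameters $(m,t)$, and put $w(m)=\mathbb P(\mathsf B_m<N)$. Define
$$r(\eta)=\sum_{S\subset\eta}g_{|S|}(S)\,w(|\eta|-|S|).$$
The bound on $r-r^0$ holds because $w(m)=1$ for $m<N$. The bound on $r$ follows from
$$t^k\binom mk w(m-k)=\mathbb E\Big[\binom{\mathsf B_m}k\mathbf 1_{\{\mathsf B_m<N+k\}}\Big]\le2^{N+k}.$$

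We now compute the kernels. Formula (4.3) for the Poisson process $\Pi$, combined with (4.5), gives
$$\mathbb E\,r\Big(\Pi+\sum_{i\in S}\delta_{x_i}\Big)=\sum_{T\subset S}q_{|T|}(x_T)\,\mathbb E\,w(|\Pi|+|S|-|T|).$$
This identity is immediate when $\mu=0$. Writing $\partial$ for the forward difference on the integers, we deduce that
$$f_k(x)=\sum_{T\subset\{1,\dots,k\}}q_{|T|}(x_T)\,\lambda_{k-|T|},\qquad \lambda_l=\mathbb E\,\partial^lw(|\Pi|).$$

For any sequence $y$, we have $\mathbb Ey(\mathsf B_{m+1})-\mathbb Ey(\mathsf B_m)=t\,\mathbb E\,\partial y(\mathsf B_m)$. Hence
$$\lambda_l-\mathbf 1_{\{l=0\}}=-t^l\,\mathbb E\,\partial^l\mathbf 1_{[N,\infty)}(\mathsf P),$$
where $\mathsf P$ is Poisson with mean $t\mu(\mathbb X)$. Markov's inequality for $4^{\mathsf P}$ gives
$$|\lambda_l-\mathbf 1_{\{l=0\}}|\le(2t)^l\,\mathbb P(\mathsf P\ge N-l)\le C4^{-N}(L/2)^l.$$
It follows that
$$\|\nabla^i(f_k-q_k)\|\le C4^{-N}L^k\sum_{m\le\min(k,N)}\binom km2^{m-k}\le C2^{-N}L^k.\qquad∎$$

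## References

[1] A. Barron, L. Birgé and P. Massart, Risk bounds for model selection via penalization. *Probab. Theory Relat. Fields* **113** (1999) 301–413.

[2] K. Bertin and N. Klutchnikoff, Adaptive regression with Brownian path covariate. arXiv:1907.11284 (2019).

[3] B. Cadre, N. Klutchnikoff and G. Massiot, Minimax regression estimation for Poisson coprocess. *ESAIM: PS* **21** (2017) 138–158.

[4] B. Cadre and L. Truquet, Nonparametric regression estimation onto a Poisson point process covariate. *ESAIM: PS* **19** (2015) 251–267.

[5] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York (2002).

[6] W. Hoeffding, A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** (1948) 293–325.

[7] D. Huang, T. Jiang and H. Wang, Wasserstein convergence rates for empirical measures of point processes. arXiv:2604.23928 (2026).

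[8] Yu.I. Ingster and I.A. Suslina, On estimation and detection of a function from tensor product spaces. *Zap. Nauchn. Sem. POMI* **351** (2007) 180–218.

[9] G. Last and M.D. Penrose, Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields* **150** (2011) 663–690.

[10] Y. Liu, Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555 (2026).

[11] W. Lu, J. Ding, H. Zhang and Q. Lin, On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915 (2024).

[12] J. Møller and R.P. Waagepetersen, *Statistical Inference and Simulation for Spatial Point Processes.* Chapman & Hall/CRC (2004).

[13] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** (1980) 120–133.

[14] B. Tahmasebi and S. Jegelka, The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269 (2023).
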